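# Reactive Navigation of a Nonholonomic Robot in Multiply Connected Mazes: Convergence, Sharp Rate, and Derandomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matveev, Hoy and Savkin proved that a bearing-only reflex law with random turn directions almost surely drives a Dubins car to a target in a maze formed by one obstacle. We prove this for any finite number of piecewise analytic Jordan obstacles, under their maneuverability conditions applied to the union. With a fair coin, the expected number of avoidance maneuvers is at most $2^n-1$, where $n$ is the number of points at which rays from the target graze the inflated maze. In the worst case this is sharp up to a constant factor, and no rule with bounded memory for choosing the turns does better in order of magnitude. A fixed turn direction suffices if some ray from the target misses the inflated maze. With somewhat larger margins, one explicit sequence of turns, the same for all mazes, replaces the coin.

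## 1 Introduction

An animal heading for a beacon behind obstacles can get by with two reflexes:

**s.1)** when no wall is near, or the nearby wall recedes, steer to the beacon;

**s.2)** when a nearby wall comes closer, turn sharply.

These reflexes need no position, compass, or range to the beacon. The only decision is the direction of the turn in s.2).

Matveev, Hoy and Savkin [1,2] implemented them on a constant-speed vehicle with a limited turning rate. For a maze bounded by *one* Jordan curve, they showed that random turn directions bring the vehicle to the target with probability 1. They also showed that a fixed direction suffices if both the start and the target are far enough from the convex hull of the maze or, more generally, are "unlocked". Their proof is an induction over the caves that straight moves cut out of the obstacle. A move from one obstacle to another cuts out no cave, so that argument does not cover mazes with islands.

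We keep the reflexes and the sensors, and admit finitely many well separated obstacles. We find the exact worst-case order of the expected number of maneuvers, and we allow a locked start in the fixed-direction result. Under larger margins, we also remove the randomness.

The nearest relatives of the law are the Pledge [3] and Angulus [4] algorithms, which use an absolute direction and paths of unlimited curvature. Other methods with guarantees among many obstacles use the position [5,6] or the intensity of a signal from the target [7]; see the survey [8]. With such data, much shorter paths are possible. We know of no earlier convergence result for s.1), s.2) in multiply connected mazes.

The main new step is an infinite descent. If some set of moves trapped the vehicle whatever the turns, then each of its cycles around the target would give rise to a less twisted one. Several other ingredients are borrowed:

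- The description of one maneuver and the use of symbolic paths come from [1].
- Lemma 8 adapts the non-crossing argument for the Pledge algorithm [3], whose tolerance to angular errors was studied in [9].
- The twist is defined by Hopf's secant construction [10].
- Sequences containing every finite word are a known substitute for a coin in the chaos game [11].
- The lower bound is a geometric form of Moore's combination lock [12].

## 2 Problem Setup and the Navigation Strategy

The vehicle has position $r$ and heading $\theta$, and obeys
$$\dot r=v(\cos\theta,\sin\theta),\qquad \dot\theta=u\in[-\bar u,\bar u],\qquad r(0)=r_0 .\tag{1}$$
Its minimal turning radius is $R=v/\bar u$. The target $\mathcal T$ is placed at the origin.

The maze $D$ is a finite union of pairwise disjoint compact domains. Each is bounded by a Jordan curve that consists of finitely many closed regular analytic arcs and has no inner corners. Put $d(t)=\operatorname{dist}_D[r(t)]$. The objective is to reach $\mathcal T$ while keeping $d\ge d_{\rm safe}$.

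The vehicle senses $d$ and $\operatorname{sgn}\dot d$ when $d\le d_{\rm range}$. It also senses the angle $\beta$ from its heading to the target. This angle is counted continuously, full turns included, from $\beta(0)\in(-\pi,\pi]$. The control law of [1] is
$$u=\begin{cases}-\sigma\bar u&\text{if } d\le d_{\rm trig}\text{ and }\dot d\le 0,\\ \bar u\operatorname{sgn}\beta&\text{otherwise,}\end{cases}\tag{2}$$
with Filippov solutions understood as in [1].

An *avoidance maneuver* (AM) is the motion during a maximal time interval, possibly of zero length, on which $d\le d_{\rm trig}$. The $k$th AM uses a constant direction $\sigma=\sigma_k\in\{+,-\}$. In the *basic* law all $\sigma_k$ are equal. In the *randomized* law they are independent and identically distributed, and $\gamma\in(0,1/2]$ denotes the smaller of the two probabilities.

Let $R_D$ be the infimum of the curvature radii of the concave parts of $\partial D$. Let $d_\star(D)$ be the supremum of the distances within which every point outside $D$ has a unique nearest point in $D$ and is not focal. We impose the conditions of [1]:
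$$3R<d_{\rm safe}+2R<d_{\rm trig}<\min\{d_\star(D),\,d_{\rm range},\,R_D-R\},\tag{3}$$
$$\operatorname{dist}_D[r_0]>d_{\rm trig}+2R,\qquad \|r_0\|>2R,\qquad \operatorname{dist}_D[\mathcal T]>d_{\rm trig}.\tag{4}$$
By (3), distinct obstacles are more than $2d_{\rm trig}$ apart. By (4), the vehicle first makes less than a full turn, becomes headed to $\mathcal T$, and only then can meet its first AM.

The *inflated maze* $O=\{r:\operatorname{dist}_D[r]\le d_{\rm trig}\}$ is a union of disjoint Jordan domains. Its boundary $C$ is $C^1$ and piecewise analytic. We orient $C$ so that $O$ is on the left, and write $s$, $T(s)$, $N(s)$ for the arc length, unit tangent and inward unit normal. The largest length of a component of $C$ is denoted by $L$.

A point $p\in C$ is an *entry point* if $(1+\delta)p\notin O$ for all small $\delta>0$. It is an *exit point* if $(1-\delta)p\notin O$ for all small $\delta>0$. An entry point is *grazing, of sign $\sigma$,* if $\sigma T$ points to $\mathcal T$ there. Let $n_\sigma$ be the number of such points, and put
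$$n=n_++n_-.$$
This number is finite by piecewise analyticity. A convex obstacle contributes 2 to $n$.

## 3 Main Results

Let $\nu\le\infty$ be the number of AMs that the vehicle performs.

**Theorem 1.** *Suppose that (3) and (4) hold. For any turn directions, the safety margin is respected. If $\nu<\infty$, the vehicle reaches $\mathcal T$ along a path of length at most $\|r_0\|+9R+5L\nu$. Furthermore:*

**(i)** *Under the randomized law, $\mathcal T$ is reached with probability 1, and*
$$\mathbf E\,\nu\le\sum_{i=0}^{n-1}\gamma^{-i},\qquad \mathbf P(\nu>kn)\le(1-\gamma^n)^k\quad(k=1,2,\dots).$$
*For a fair coin, $\mathbf E\,\nu\le 2^n-1$.*

**(ii)** *If some ray issuing from $\mathcal T$ misses $O$, then the basic law with direction $\sigma$ reaches $\mathcal T$ with $\nu\le n_\sigma$.*

**(iii)** *Suppose in addition that*
$$4R\le d_{\rm trig}\le R_D-3R,\qquad \operatorname{dist}_D[\mathcal T]\ge d_{\rm trig}+2R.\tag{5}$$
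*Let the sequence $\sigma_1,\sigma_2,\dots$ contain every finite word over $\{+,-\}$ as a block. Then $\mathcal T$ is reached, and $\nu$ is bounded by a constant independent of the initial state.*

In (iii), one may list all words in order of length. This sequence does not depend on the maze. The constant does, and we do not estimate it.

Claims (i) and (ii) contain Theorem 1 of [1]. Indeed, if $\mathcal T$ is farther than $d_{\rm trig}$ from the convex hull of $D$, then some ray from $\mathcal T$ misses $O$.

The exponential bound in (i) cannot be avoided by another reactive choice of directions. A *rule with $j$ bits of memory* has the form
$$\sigma_k=G_k(\mu_k,p_k,\xi),\qquad \mu_{k+1}=H_k(\mu_k,\mathcal P_k,\xi),\qquad \mu_k\in\{0,1\}^j .$$
Here $p_k$ is the point where the $k$th AM starts, $\mathcal P_k$ is the path from $p_k$ to $p_{k+1}$, and $\xi$ is a random seed. The measurable maps $G_k,H_k$ and the distribution of $\xi$ do not depend on the maze. All laws in Theorem 1 are such rules with $j=0$.

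**Theorem 2.** *Let $3R<d_{\rm safe}+2R<d_{\rm trig}<d_{\rm range}$ and $n\ge6$. For every rule with $j$ bits of memory, there are a single obstacle with $n$ grazing points and an initial state, satisfying (3) and (4), for which*
$$\mathbf E\,\nu\ge 2^{\,n-j-6}.$$
*For the randomized law, they can be chosen so that $\mathbf E\,\nu\ge\frac12\gamma^{-(n-5)}$.*

Thus, for every fixed $\gamma$, the worst-case expected number of maneuvers has order exactly $\gamma^{-n}$.

The proofs use the following description of one maneuver. It applies here because the nearest obstacle does not change during an AM. The coordinate $s$ is extended along the normals to $C$.

**Proposition 3** ([1, Proposition 3 and Remark 2]). *An AM that starts with $\beta=0$ has finite duration. It opens with an initial turn (IT), possibly of zero length, during which $u=-\sigma\bar u$ and $\dot d\le0$. IT ends with $\dot d=0$ and $\sigma\dot s>0$. Afterwards $\sigma\dot s>0$, and finitely many phases of two kinds alternate:*

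- *Sliding motion along an equidistant curve (SMEC), with $\dot d=0$ and $\sigma\beta\ge0$. It ends when $\beta=0$ and the boundary just ahead has positive curvature.*
- *A straight move to the target (SMT), with $\beta=0$ and $\dot d\ge0$. It gives way to SMEC when $\dot d=0$ and the boundary just ahead has negative curvature.*

*The vehicle leaves $O$ during an SMT.*

Hence every AM starts at an entry point and ends at an exit point, both with $\beta=0$. Between AMs, the vehicle moves straight towards $\mathcal T$.

## 4 Technical Facts Underlying the Proofs

### 4.1 Geometrical Preliminaries

Consider a directed piecewise $C^1$ curve that has no cusps and avoids $\mathcal T$. A *bearing* $b$ on it is a branch of the angle from the tangent to the direction towards $\mathcal T$. It is continuous on smooth pieces. It increases by the turning angle at a right corner and decreases by it at a left corner.

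We call such a curve a *loop* if it is a Jordan curve. By the theorem of turning tangents [10], the increment of $b$ over a loop is $0$ if the loop encircles $\mathcal T$. Otherwise the increment is $-2\pi$ for a counterclockwise loop and $2\pi$ for a clockwise one.

Let a loop of length $l$ encircle $\mathcal T$. Its complex logarithm is a simple curve $z(s)$, $s\in\mathbb R$, with $z(s+l)=z(s)\pm2\pi i$. In this chart, angles are preserved and the direction towards $\mathcal T$ is $-1$. On the half-plane $s<t$, take the continuous branch
$$B(s,t)=\pi-\arg\,[z(t)-z(s)]\qquad\text{with}\qquad B(s,s+0)=b(s+0).$$
One branch meets this normalization for all $s$, because a short secant lies in the convex cone spanned by the tangents of its arc. The value $B(s,s+l)$ is continuous in $s$ and belongs to $\pi/2+\pi\mathbb Z$. So it is a constant $\tau$, which we call the *twist* of the loop with bearing $b$. The reversed loop with bearing $b\pm\pi$ has twist $\tau\pm\pi$.

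**Lemma 4.** *The following hold for loops that encircle $\mathcal T$.*

(a) *If $b>-\pi/2$ everywhere, then $\tau\ge\pi/2$. If $b<\pi/2$ everywhere, then $\tau\le-\pi/2$.*

(b) *Let $\Gamma,\Gamma'$ have the same winding number about $\mathcal T$, and let $\Gamma'$ lie in the closure of one side of $\Gamma$. Then $b-\tau=b'-\tau'$ on every common arc that they traverse in the same direction.*

**Proof.** (a) Let $s_0$ minimize $\operatorname{Re}z$. All secants from $z(s_0)$ have nonnegative real part. Hence $b(s_0+0)$ and $\tau$ lie in one interval $[\pi/2,3\pi/2]+2\pi k$. The first hypothesis forces $k\ge0$, and the second forces $k\le-1$.

(b) Take a smooth inner point of the common arc, and a lift $z_0$ of it. Join this point to $\mathcal T$ or to infinity through the side of $\Gamma$ that misses $\Gamma'$. The lift of this path runs from $z_0$ to infinity and meets the lifted loops only at $z_0$.

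The two lifted loops go from $z_0$ to the same point $z_0\pm2\pi i$, and they coincide initially. Their remaining parts form a closed curve that misses the path above, so it has winding number zero about $z_0$. Hence $\arg(z-z_0)$ has the same increment along both. These increments are $b-\tau$ and $b'-\tau'$. $\bullet$

Let $\psi$ be a bearing on $C$. Given an entry point $p$, choose the branch with $\psi(p)\in[0,\pi]$, and put
$$g_+=\psi,\qquad g_-=\pi-\psi .$$
We say that $p$ is *$\sigma$-linked* to $q\in C$ if a walk along $C$ in direction $\sigma$, possibly of zero length, leads from $p$ to $q$ so that
$$g_\sigma>-\pi/2\ \text{ throughout},\qquad g_\sigma(q)\le0 .$$
Since $g_\sigma$ loses $2\pi$ per lap, this walk is shorter than one lap.

For a grazing point of sign $\sigma$, consider the maximal arc that starts there, runs in direction $\sigma$, and has $g_\sigma\in(-\pi/2,0]$. We call it an *exit arc* of sign $\sigma$. There are $n_\sigma$ such arcs.

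**Lemma 5.** *If $p$ is $\sigma$-linked to $q$, then $q$ lies on an exit arc of sign $\sigma$ to all of whose points $p$ is $\sigma$-linked.*

**Proof.** Let $q_0$ be the first point of the maximal final part of the walk on which $g_\sigma\le0$. Then $g_\sigma(q_0)=0$, and it suffices to show that $q_0$ is an entry point. This is clear if $q_0=p$.

Otherwise, $g_\sigma>0$ just before $q_0$, by piecewise analyticity. So the walk approaches the ray through $q_0$ strictly from the side on which $O$ lies. The part of this ray just beyond $q_0$ is therefore outside $O$. $\bullet$

### 4.2 Properties of a Single Maneuver

We treat $\sigma=+$; the other case follows by reflection. Let $\alpha$ be the angle from $T(s)$ to the velocity. Let $\varkappa(s)$ be the curvature of $C$, and $k$ the curvature of the equidistant curve of $D$ through the vehicle. The Frenet formulas give
$$\dot s=\frac{v\cos\alpha}{1-\varkappa\,(d_{\rm trig}-d)},\qquad \dot d=-v\sin\alpha,\qquad \dot\alpha=u-vk\cos\alpha,\tag{6}$$
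$$-\frac1{R_D-d_{\rm trig}}\le k\le\frac1d .\tag{7}$$

**Lemma 6.** *Let an AM with direction $\sigma$ lead from $p$ to $q$. Then $d\ge d_{\rm trig}-2R$ throughout it, its length is at most $4L$, and $p$ is $\sigma$-linked to $q$.*

**Proof.** IT runs along a circle of diameter $2R$, and afterwards $d$ does not decrease. This proves the first claim. By (3) and (7), $|k|<1/R$ wherever $d_{\rm trig}-2R\le d\le d_{\rm trig}$. So during IT, $\alpha$ strictly decreases from $\alpha_*=\psi(p)\in[0,\pi]$ to $0$.

We need the following fact (cf. [1, Lemma 9]):

$(*)$ *IT has a final part that starts with $s=s(p)$ and $\alpha=\min\{\alpha_*,\pi-\alpha_*\}$.*

Only the case $\alpha_*>\pi/2$ needs proof. After a turn through $2\alpha_*-\pi\le\pi$, the turning circle meets the inward normal at $p$ again, at a point $p^\circ$. The arc from $p$ to $p^\circ$ lies in the disc with diameter $[p,p^\circ]$. This disc is within distance $2R$ of $p$, and within distance $d_{\rm trig}$ of the point of $D$ nearest to $p$. Hence $s$ is single-valued on the disc, and $\alpha$ decreases along the arc to the value $\pi-\alpha_*\ge0$. So IT does not end before $p^\circ$, which proves $(*)$.

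From the start of this final part on, $\dot s\ge0$. Therefore $s(q)\ge s(p)$.

Let $\psi(s,d)$ be the angle from $T(s)$ to the direction of $\mathcal T$ as seen from the point with coordinates $(s,d)$. Take the continuous branch with $\psi(s,d_{\rm trig})=\psi(s)$. Along the AM,
$$\psi(s,d)=\alpha+\beta .$$
During IT we have $\alpha\ge0$, and also $\beta\ge0$, since $\dot\beta=\bar u$ whenever $\beta=0$. After IT we have $\alpha\in(-\pi/2,0]$ and $\beta\ge0$. Thus $\psi(s,d)>-\pi/2$ throughout the AM.

The sign of $\cos\psi(s,d)$ does not depend on $d$. So for fixed $s$, the function $\psi(s,\cdot)$ either is identically $-\pi/2$ or omits this value. It follows that $\psi(s)>-\pi/2$ on $[s(p),s(q)]$. At $q$ we have $\beta=0$ and $\psi=\alpha\le0$. Hence $p$ is linked to $q$.

Finally, IT is no longer than $2\pi R$. After IT, $\varkappa>-1/R$ and (6) give $v\le3\dot s+\dot d$, so the rest of the AM is no longer than $3L+2R$. It remains to note that $L\ge2\pi d_{\rm trig}>2\pi R+2R$. $\bullet$

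Lemma 6 gives the opening claims of Theorem 1. Safety follows from (3). The first turn towards $\mathcal T$ has length at most $2\pi R$ and increases the range $\|r\|$ by at most $2R$. Each AM increases the range by at most $L/2$. So the straight moves outside $O$ have total length at most $\|r_0\|+2R+L\nu/2$, and the length bound follows.

## 5 Proof of (i) and (ii) in Theorem 1

A *chord* is a segment of a ray from $\mathcal T$ whose ends are on $C$ and whose nonempty interior is outside $O$. It is directed towards $\mathcal T$. A finite nonempty set $S$ of chords is *$\sigma$-closed* if the end of each of its chords is $\sigma$-linked to the start of some chord in $S$. The key fact is the following.

**Proposition 7.** *No set of chords is both $+$-closed and $-$-closed.*

### 5.1 Symbolic Cycles and their Properties

Let $S$ be $\sigma$-closed for one or both signs. We first arrange that its chords are pairwise disjoint and transversal to $C$.

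To this end, replace $d_{\rm trig}$ by $d_{\rm trig}+\varepsilon$ in the definition of $O$. By piecewise analyticity, the derivative of $d$ along a chord is nonzero at the inner points close to either end. So for small $\varepsilon>0$, each chord shrinks to a single transversal chord, and the new chords are disjoint.

This change preserves the links. The inequality $g_\sigma>-\pi/2$ persists by continuity. By continuity and transversality, $g_\sigma\in(0,\pi)$ at the new beginning of a walk, and $g_\sigma\in(-\pi/2,0)$ at its new end. The order of these two points clearly persists for a walk of positive length. For a walk of zero length, they lie on one ray, before and after a grazing point of sign $\sigma$. Near that point, $s$ moves in direction $\sigma$ as the ray is followed towards $\mathcal T$, so the order is again correct.

Next, thicken every chord to a thin closed band of chords, called a *bridge*. A bridge meets $C$ in its *start base* and its *end base*. Take the bridges so thin that they are disjoint and the links hold between all points of the corresponding bases.

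For a bridge $e$, walk from its end base in direction $\sigma$. Let $e^\sigma$ be the first bridge whose start base is met with $g_\sigma<0$. If $S$ is $\sigma$-closed, then $e^\sigma$ exists and
$$g_\sigma>-\pi/2\quad\text{up to and including the start base of }e^\sigma.\tag{8}$$

Let $S$ be $+$-closed. The map $e\mapsto e^+$ has a periodic orbit of distinct bridges $e_1,\dots,e_m$. Pick one chord in each of them. Join the end $p_i$ of the $i$th chord to the start of the next one by the walk $I_i$ described above. We call the resulting closed curve a *cycle*. It has a single-valued bearing, equal to $0$ on the chords and to $g_+$ on the walks.

**Lemma 8.** *The walks of a cycle are pairwise disjoint. Every cycle is a loop that encircles $\mathcal T$ and has twist at least $\pi/2$.*

**Proof.** Suppose that $I_i$ and $I_j$ meet, where $i\ne j$. Then one of them contains the initial point of the other, say $p_j\in I_i$. At $p_j$, the bearing of $I_i$ exceeds that of $I_j$ by $2\pi k$, and $k\ge0$ by (8).

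If $k=0$, then $e_i^+=e_j^+$, which is impossible on a periodic orbit. So $k\ge1$. The bearing of $I_i$ then exceeds $3\pi/2$ as long as it accompanies $I_j$, so $I_i$ cannot end there. Thus $I_j$ lies in the interior of $I_i$. Any two walks are therefore disjoint or strictly nested.

Let $k_i$ be the number of walks that strictly contain $I_i$. Push $I_i$ out of $O$ to the distance $k_i\delta$, with $\delta$ small, and shorten the adjacent chords accordingly. The result is a Jordan curve. If two walks were nested, a short normal to $C$ would cross this curve at least twice, always from the same side. The winding number of a Jordan curve would then take three values, which is impossible.

So the walks are disjoint and the cycle is a loop. Its bearing has zero increment, hence it encircles $\mathcal T$. The bound on the twist follows from (8) and Lemma 4(a). $\bullet$

### 5.2 Proof of Proposition 7

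Suppose that $S$ is closed for both signs.

Let $K$ be a connected union of some bridges and the components of $O$ that they touch. Its boundary consists of disjoint loops, which we orient so that $K$ is on the left. Each component of the complement of $K$ is bounded by exactly one of these loops. Their winding numbers about $\mathcal T$ sum to zero, because $\mathcal T\notin K$.

These loops follow $C$ in the positive direction, and all their corners are right turns. They traverse one side of each bridge of $K$ towards $\mathcal T$ and the other side away from $\mathcal T$. We call these sides *falling* and *rising*, respectively.

Among the finitely many cycles built on falling sides, let $\Gamma$ have the least twist $\tau$. By Lemma 8, $\tau\ge\pi/2$. We will find such a cycle with twist $\tau-\pi$.

Call a boundary loop $\Lambda$ of a set $K$ as above *level* if it encircles $\mathcal T$ and has a bearing such that
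$$b=0\ \text{ on falling sides},\qquad b=-\pi\ \text{ on rising sides},\qquad \text{the twist is }\tau-\pi .$$
Any boundary loop that encircles $\mathcal T$ contains a side of a bridge, since no component of $C$ encircles $\mathcal T$.

**Step 1: a level loop exists.** Form $K$ from the bridges of $\Gamma$, and let $\Gamma'$ be the cycle built on their rising sides. The walks of $\Gamma'$ cover all the bases of these bridges, and they are disjoint by Lemma 8. Hence $\Gamma$ is a boundary loop of $K$.

The loop $\Gamma'\subset K$ has the same winding number as $\Gamma$. It shares arcs of $C$ with $\Gamma$, and the two bearings agree on them. By Lemma 4(b), its twist is also $\tau$.

Some other boundary loop $\Lambda$ of $K$ has the opposite winding number. It contains only rising sides, because all falling sides belong to $\Gamma$. The reverse of $\Gamma'$, taken with bearing $-\pi$ on its chords, has twist $\tau-\pi$ and lies in $K$. Applying Lemma 4(b) to $\Lambda$ and this reversed loop gives
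$$b_\Lambda-\tau_\Lambda=-\tau\quad\text{on every rising side of }\Lambda .$$
Choose the branch with $b_\Lambda=-\pi$ on one of these sides. Then $\tau_\Lambda=\tau-\pi$, and $b_\Lambda=-\pi$ on all of them. So $\Lambda$ is level.

**Step 2: enlarging $K$.** Let $\Lambda$ be a level loop of some $K$. Call a bridge $e\not\subset K$ *vacant* if its start base lies on $\Lambda$ and $b\in(-\pi,0)$ there. We claim that adding $e$, together with the component of $O$ at its end, gives a set that again has a level loop.

Continue $b$ through the two right corners at the start base of $e$. This gives $0$ on the falling side of $e$ and $-\pi$ on its rising side. There are two cases.

*The component at the end of $e$ is not in $K$.* Then $\Lambda$ acquires a detour down $e$, around this component, and back up $e$. Along the component, $b$ passes from $(0,\pi)$ to $(-2\pi,-\pi)$. This agrees with the values on the two sides of $e$. The winding number is unchanged.

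*That component is in $K$.* The bridge $e$ runs in the component of the complement of $K$ bounded by $\Lambda$, so its end base lies on $\Lambda$. Thus $\Lambda$ splits into two loops, each made of an arc of $\Lambda$ and one side of $e$. Their winding numbers add up to that of $\Lambda$, so one of them has the winding number of $\Lambda$. On this loop the bearing has zero increment, so the values already assigned also match at the end base.

In both cases, the new loop lies in the closure of one side of $\Lambda$ and shares an arc with it, with the same bearing. By Lemma 4(b), its twist is $\tau-\pi$. This proves the claim.

Since there are finitely many bridges, we arrive at a level loop $\Lambda$ with no vacant bridge.

**Step 3: $\Lambda$ contains a falling side.** Suppose not, and traverse $\Lambda$ backwards with bearing $b+\pi$. After a side of a bridge $e$, this path follows $C$ in direction $-$, with $g_-=-(b+\pi)$.

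The path can leave $C$ only at a start base where $b\in(-\pi,0)$, hence where $g_-<0$. So it reaches the start base of $e^-$. There $b\in(-\pi,-\pi/2)$ by (8). As $e^-$ is not vacant, it belongs to $K$, and the path continues along its side.

Repeating this argument and using (8), we get $b+\pi<\pi/2$ on the whole reversed loop. By Lemma 4(a), its twist is at most $-\pi/2$. But this twist is $(\tau-\pi)+\pi\ge\pi/2$, a contradiction.

**Step 4: $\Lambda$ is a cycle.** After the falling side of a bridge $e$, the loop $\Lambda$ follows $C$ with $b=g_+$. A turn onto a rising side requires $b<-\pi$, and a turn onto a falling side requires $b\in(-\pi,0)$. By (8) and the definition of $e^+$, neither happens before the start base of $e^+$.

At that base $b\in(-\pi/2,0)$. As $e^+$ is not vacant, it belongs to $K$, and $\Lambda$ continues along its falling side. So $\Lambda$ follows $e,e^+,e^{++},\dots$ and is a cycle built on falling sides. Its twist is $\tau-\pi$, contrary to the choice of $\Gamma$. $\bullet$

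### 5.3 Proof of (i) in Theorem 1

Consider the vehicle leaving an exit point $q$ towards $\mathcal T$. Let $\ell(q)\le\infty$ be the least number of further AMs with which it can reach $\mathcal T$, over all choices of directions.

**Lemma 9.** *Every AM ends at a point $q$ with $\ell(q)\le n-1$.*

**Proof.** For an exit arc $a$, let $\ell(a)$ be the supremum of $\ell$ over its exit points, or $0$ if there are none. By Lemmas 5 and 6, it suffices to show that $\ell(a)\le n-1$ for all $a$.

Suppose this fails. There are only $n$ exit arcs, so some $j\in\{0,\dots,n-1\}$ is not among the values $\ell(a)$. On each arc with $\ell(a)>j$, pick an exit point $q_a$ with $\ell(q_a)>j$. A chord starts at $q_a$, since $\ell(q_a)\ge1$. Let $S$ be the nonempty set of these chords.

Let $p$ be the end of a chord in $S$, and let $\sigma$ be either sign. The AM from $p$ with direction $\sigma$ ends at a point $q$ with $\ell(q)\ge j$. By Lemmas 5 and 6, $q$ lies on an exit arc $a'$ to all of whose points $p$ is $\sigma$-linked. We have $\ell(a')\ge j$, and hence $\ell(a')>j$. So $p$ is $\sigma$-linked to $q_{a'}$. Thus $S$ is closed for both signs, contrary to Proposition 7. $\bullet$

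By Lemma 9, from any entry point some word of at most $n$ directions leads to $\mathcal T$. This word is drawn with probability at least $\gamma^n$. The tail estimate and the almost sure arrival follow.

Let $\ell_k$ be the value of $\ell$ at the end of the $k$th AM. While $\ell_k>0$, we have $\ell_{k+1}=\ell_k-1$ with conditional probability at least $\gamma$, and $\ell_{k+1}\le n-1$ in any case. The increasing function $V(\ell)=\sum_{i=n-\ell}^{n-1}\gamma^{-i}$ satisfies $V(0)=0$ and
$$\gamma V(\ell-1)+(1-\gamma)V(n-1)=V(\ell)-1 .$$
So $V(\ell_k)$ loses at least 1 in conditional expectation at each further AM. Hence $\mathbf E\,\nu\le1+V(n-1)$. $\bullet$

### 5.4 Proof of (ii) in Theorem 1

By reflection, we may assume that $\sigma=+$. If $\nu>n_+$, then Lemma 5 assigns the same exit arc to two AMs. By Lemmas 5 and 6, the chords travelled between these two AMs form a $+$-closed set. Lemma 8 then gives a cycle that encircles $\mathcal T$.

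However, a ray that misses $O$ also misses its $\varepsilon$-enlargement for small $\varepsilon$. It therefore misses every chord, and so misses the cycle. This is a contradiction. $\bullet$

## 6 Proof of (iii) in Theorem 1

The word given by Lemma 9 depends on the entry point, which ranges over a continuum. We show that under (5) nearby trajectories do not spread, and deduce that one word serves all entry points.

The set $E$ of entry points consists of the grazing points and the finitely many open arcs where $\sin\psi>0$. It contains no entire component of $C$. In polar coordinates $(h,\varphi)$, equip $E$ with the measure
$$\omega=h\,|d\varphi|=\sin\psi\,ds .$$
For a word $w$ and $p\in E$, start the vehicle at $p$ with $\beta=0$ and use the directions listed in $w$. Let $F_w(p)$ be the next entry point met after these AMs. Put $F_w(p)=\mathcal T$ if the target is reached first.

**Lemma 10.** *Let (5) hold. For each word $w$, the set $E$ splits into finitely many points and open arcs with the following property. On each arc, either $F_w\equiv\mathcal T$, or $F_w$ maps continuously into $E$ and $\omega(F_w(J))\le\omega(J)$ for every subarc $J$.*

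**Proof.** By Proposition 3 and Lemma 6, the number of phases in an AM is bounded in terms of the number of sign changes of the curvature. The endpoints of the phases are specified by first-order conditions on finitely many analytic functions restricted to compact intervals. So, as functions of the starting point, they are definable in the o-minimal structure $\mathbb R_{\rm an}$. In this structure, definable subsets of the line are finite unions of points and intervals, and definable functions of one variable are $C^1$ outside a finite set [13].

Hence $E$ has a finite partition such that, on each of its arcs:

- the sequence of phases is the same;
- the endpoints of the phases are $C^1$ functions of the starting point;
- each entry point met is either never grazing or constant.

If some entry point is constant, then so is $F_w$, and there is nothing to prove. Otherwise, let a prime denote the derivative with respect to the starting point. At a phase endpoint $r$, let $\eta(r)$ be the absolute value of the component of $r'$ normal to the vehicle's heading. At entry points $\eta=h|\varphi'|$, so it suffices to show that no phase increases $\eta$.

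The two ends of an SMEC have the same $d$, and $\eta=|d'|$ at both. The two ends of a straight move have the same $\varphi$, and $\eta=h|\varphi'|$ at both, while $h$ decreases.

It remains to consider an IT from $p$ to $\hat p$, say with $\sigma=+$. Let $\mathbf n$ and $\hat{\mathbf n}$ be the unit vectors from these points towards the center of the turn. Differentiate the identity $p+R\mathbf n=\hat p+R\hat{\mathbf n}$ and take the inner product with $\hat{\mathbf n}$:
$$\eta(\hat p)\le|\langle p',\hat{\mathbf n}\rangle|+R\|\mathbf n'\|=\|p'\|\,|\sin\Delta|+\frac{R}{\|p\|}\,\eta(p).\tag{9}$$
Here $\Delta$ is the angle from $T(s(p))$ to $T(s(\hat p))$. We used that $p'$ is tangent to $C$ and that $\mathbf n$ is perpendicular to $p$.

By (5), (7) and Lemma 6, we have $-1/3\le Rk\le1/2$. The vector $T(s)$ rotates at the rate $vk\cos\alpha$. So (6) and $(*)$ give
$$|\Delta|\le\int_0^{\min\{\alpha_*,\pi-\alpha_*\}}\frac{R|k|\cos\alpha}{1+Rk\cos\alpha}\,d\alpha\le\tfrac12\sin\alpha_* .$$
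Also $\eta(p)=\|p'\|\sin\alpha_*$, and $\|p\|\ge2R$ by (5). Each term on the right of (9) is therefore at most $\eta(p)/2$. $\bullet$

**Proof of (iii).** Choose $m$ so that $\rho:=(1-2^{-n})^m<1/3$. Take a common refinement of the partitions from Lemma 10 for all words of length $mn$.

Call a connected subset of $E$ *small* if its measure is less than that of every arc of this partition. The partition cuts a small set into at most three connected pieces. For any word $w$ of length $mn$, the map $F_w$ sends each piece either to $\mathcal T$ or onto a small set.

Consider $N\ge1$ small sets, cut into at most $3N$ pieces. Draw a word of length $mn$ uniformly at random. By Lemma 9, each piece fails to reach $\mathcal T$ with probability at most $\rho$. Hence some word leaves at most $3\rho N<N$ small sets.

The set $E$ is a finite union of small sets. Repeating this step and concatenating the chosen words, we obtain a finite word $W$ with $F_W\equiv\mathcal T$ on $E$. The given sequence contains $W$. Whatever the initial state, $\nu$ does not exceed the index at which the first occurrence of $W$ ends. $\bullet$

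## 7 Proof of Theorem 2

Put $M=n-2$. For a word $w\in\{+,-\}^M$ with $w_1=w_3=+$ and $w_2=-$, we build a maze that encodes $w$. There are $2^{n-5}$ such words.

**The maze.** In polar coordinates with $\varphi\in(-\pi,\pi]$, take the cut ring
$$\{1\le h\le2M+2,\ |\varphi|\ge1\}.$$
Call its radial edges $\varphi=\pm1$ the *banks*. Attach to it the *ledges*
$$\Big\{2(M-i)+2\le h\le2(M-i)+3,\ \ -1\le w_i\varphi\le \frac i{2M}\Big\},\qquad i=1,\dots,M.$$
Round all corners by small circular arcs. Then dilate the figure about $\mathcal T$ by a large factor. Use the same rounding and factor for all $w$, and call the result $O$.

Let $D$ be the set of points of $O$ at distance at least $d_{\rm trig}$ from $\partial O$. The width of a two-sided tubular neighborhood of $\partial O$ grows with the factor. So for a large factor, $D$ is an admissible obstacle with inflation $O$, and (3) holds. Start the vehicle far out on the ray $\varphi=\pi$, headed to $\mathcal T$. Then (4) holds.

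There is one grazing point at the free tip of each ledge, and one at the outer end of each bank. This makes $n$ in total. The two exit arcs on the banks contain no exit points. By Lemmas 5 and 6, every AM therefore ends at a tip.

**The motion.** By the *top* of a ledge we mean its side farther from $\mathcal T$. Lemma 6 gives the following.

- An AM started on the outer circle ends at the tip of ledge 1 or 2. Indeed, these are the first ledges on the two banks, and $g_\sigma$ reaches $-\pi/2$ on rounding the tip.
- An AM started on top of ledge $i$ with $\sigma=w_i$ ends at the tip of that ledge. The vehicle then hits the top of ledge $i+1$, or reaches $\mathcal T$ if $i=M$.
- An AM started there with $\sigma=-w_i$ ends at the tip of ledge 1 or 2. Indeed, $g_\sigma\ge\pi/2$ while the walk climbs the bank, rounds the ledges attached to it, and follows the outer circle, where $g_\sigma=\pi/2$.

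So arrival at $\mathcal T$ requires a *successful run*: consecutive AMs on ledges $3,\dots,M$ with directions $w_3,\dots,w_M$.

The top of a ledge is hit perpendicularly and far from the corners. So the distance $d$ at the end of IT does not depend on where the ledge is hit. In a successful run, the hit point on ledge 4 is therefore always the same. The path from there to the hit on ledge $i$ depends only on $w_4,\dots,w_{i-1}$.

**The count.** Fix the seed $\xi$. Suppose that in a successful run, ledge 4 is hit at the start of the $k$th AM with memory state $\mu$. The pair $(k,\mu)$ determines $\sigma_k=w_4$. It then determines the next piece of the path and $\mu_{k+1}$, hence $w_5$, and so on. Thus each pair $(k,\mu)$ serves at most one word.

It follows that at most $2^jt$ words have $\nu\le t$. For a uniformly random word, with $Q=2^{n-5-j}$, we obtain
$$\mathbf E\,\nu=\sum_{t\ge0}\mathbf P(\nu>t)\ge\sum_{t\ge0}\max\{0,\,1-t/Q\}\ge Q/2 .$$
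So some word gives $\mathbf E\,\nu\ge2^{n-j-6}$.

For the randomized law, let $w_4,\dots,w_M$ all equal the less likely sign. Then $\mathbf P(\nu\le t)\le t\gamma^{n-5}$, and the same summation with $Q=\gamma^{-(n-5)}$ completes the proof. $\bullet$
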